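# Addition Is the Only Obstruction to Hybrid's Slice Lemma on Infinite Sets of Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid represents variable binding by functions on a single type of terms, and uses a predicate to select the functions that are syntactic. Martin and Felty completed its abstract interface with a slice lemma: a two-argument function is syntactic if it is syntactic in each argument separately. We determine exactly when this lemma survives restriction of the arguments to arbitrary infinite sets of terms. It fails if and only if the two sets consist of unary numerals on a common scale, generated by iterating one context. Every counterexample is then, at all but finitely many points, a syntactic function of the two numerals and a fixed shift of their sum. For infinite sets, the same criterion settles the case of any finite number of arguments, as well as the introduction rule for nested binders. A two-element set admits other counterexamples. Finally, when both arguments range over one set with at least three elements, a further test on the diagonal restores the lemma.

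## 1 Introduction

Hybrid [1] is an Isabelle/HOL theory for reasoning with higher-order abstract syntax. It provides a type `expr` of terms and a binder `LAM` whose argument is a function on `expr`. Most such functions do not represent syntax, and a predicate `abstr` recognizes those that do.

Nested binders lead to functions of several arguments. Martin and Felty [10, Sect. 7] proved that a two-argument function on `expr` is syntactic exactly when all its slices are, a slice being obtained by fixing one argument. We call this the *slice lemma*. From it they derived the rule `abstr_LAM`, the last piece of an interface that hides Hybrid's de Bruijn implementation.

Their lemma tests a function on all of `expr`. An object language, however, has syntactic categories, which Hybrid describes by well-formedness predicates. The absence of types is named in [10, Sect. 8] as an area for improvement. If bound variables are to range over these categories, then the slices can be tested only on well-formed arguments. This raises the question of which sets $A,B\subseteq\mathsf{expr}$ satisfy the slice lemma for functions on $A\times B$.

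Not all do. On unary numerals, each slice of addition has the form $y\mapsto \mathsf{succ}(\cdots\mathsf{succ}(y))$, yet no single term computes $x+y$. Our main result is that for infinite $A$ and $B$ this is essentially the only counterexample. We make no other assumption on the sets. They need not be inductively defined, decidable, or closed under any constructor, and they need not contain free variables.

Section 2 describes the problem and its answer. Section 3 sets up a free monoid of one-variable terms. In Section 4 we unfold a counterexample into an infinite tree and add a limit point to each of its two domains. These limit points turn equations between trees into equations between words, which we solve in Section 5. Section 6 draws consequences for the interface, and Section 7 discusses related work. The proofs are on paper and have not been mechanized.

## 2 An Abstract View of Relativized Hybrid

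A *term* is a finite tree built from the constants $\mathsf{CON}\ c$, $\mathsf{VAR}\ n$, $\mathsf{ERR}$ and $\mathsf{BND}\ i$, the unary symbol $\mathsf{ABS}$, and the binary symbol $\mathsf{APP}$, which we write as an infix $@$. It is *proper* if each $\mathsf{BND}\ i$ lies below more than $i$ nodes labelled $\mathsf{ABS}$. The set $\mathsf{expr}$ consists of the proper terms.

We also use terms with variables $x,y,\dots$ at their leaves. Substitution is plain replacement of leaves. A *pattern* is a term whose only possible variable is $\bullet$. The occurrences of $\bullet$ are its *holes*, and there may be any number of them. We write $pq$ for the composite pattern $p(q)$. If some instance $p(s)$ is proper, then $p$ is proper.

By the definitions in [10, Sects. 5 and 7], a function on $\mathsf{expr}$ satisfies `abstr` exactly when it is given by a pattern. Likewise, the two-argument predicate `abstr_2` holds exactly of the functions given by terms in two variables. We relativize these notions as follows.

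**Definition 1.** Let $A_1,\dots,A_n\subseteq\mathsf{expr}$. A term-valued function $W$ on $A_1\times\dots\times A_n$ is *syntactic* if there is a term $t$ with $W(a_1,\dots,a_n)=t(a_1,\dots,a_n)$ throughout its domain. It is *separately syntactic* if every function obtained by fixing all but one argument is syntactic. It is *spurious* if it is separately syntactic but not syntactic.

The slice lemma says that there is no spurious function $\mathsf{expr}\times\mathsf{expr}\to\mathsf{expr}$. To describe the sets on which it fails, we need a general notion of numeral.

**Definition 2.** A *scale* consists of $z\in\mathsf{expr}$ and proper patterns $u,e$, each containing a hole, such that $r=eu$ is not $\bullet$. We say that $(A,B)$ *lies on* this scale if

$$A\subseteq\{ur^j(z): j\ge0\},\qquad B\subseteq\{r^k(z):k\ge0\}.$$

The sets $A$ and $B$ are *aligned* if $(A,B)$ or $(B,A)$ lies on some scale.

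Thus $B$ and $A$ are drawn from alternate places of the sequence $z,\ u(z),\ eu(z),\ ueu(z),\dots$. The exponents $j$ and $k$ are unique, because $r$ increases size. Ordinary numerals arise when $u=\bullet$ and $e$ is the successor. Taking $u=\bullet$ and $e=\bullet\,@\,\bullet$ gives perfect binary trees.

For $a=ur^j(z)$ and $b=r^k(z)$, define

$$a\oplus b=ur^{j+k}(z).$$

This function has proper values. It is separately syntactic, since

$$a\oplus b=ur^j(b)=(ue)^k(a).$$

We will show that infinite sets carry a spurious function exactly when they are aligned, and that the sum of the exponents accounts for every such function (Theorem 9).

## 3 Patterns and pairs

From now on a *tree* may be infinite. Positions are words over $\{1,2\}$, the *depth* of a position is its length, and $s|_\rho$ is the subtree of $s$ at $\rho$. The number of nodes of a finite tree is written $\|s\|$. "Almost all" means all but finitely many.

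Let $M$ be the monoid of patterns that contain a hole, with identity $\bullet$. Each element of $M$ acts injectively on trees, and each element other than $\bullet$ increases the size of every finite tree.

By a *pair* we mean $(s,s')$, where $s$ and $s'$ are distinct variable-free trees and $s$ is finite. The monoid $M$ acts on pairs componentwise. A pair is *primitive* if it is not the image of a pair under an element of $M\setminus\{\bullet\}$.

For finite trees, the next two lemmas are Engelfriet's cancellation and factorization properties [6]; see also [11, Sect. 3]. We include proofs because our second components may be infinite.

**Lemma 3 (Two points).** If $(s,s')$ is a pair and the patterns $p,q$ satisfy $p(s)=q(s)$ and $p(s')=q(s')$, then $p=q$.

*Proof.* Use induction on $p$. If neither pattern is $\bullet$, their root symbols agree and we pass to the children. Suppose that $p=\bullet$ and $q\neq\bullet$. Since $s=q(s)$ is finite, $q$ has no hole, so $q=s$. Then $s'=q(s')=s$, a contradiction. The case $q=\bullet\neq p$ is symmetric. ∎

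**Lemma 4 (Factorization).** The monoid $M$ is free. Every pair has a unique expression $w\zeta$ with $w\in M$ and $\zeta$ primitive.

*Proof.* Suppose that $p,q\in M$ and $p(s,s')=q(t,t')$ for two pairs with $\|s\|\ge\|t\|$. We claim that $(s,s')=w(t,t')$ and $q=pw$ for some $w\in M$.

Choose a position at which the two components of $p(s,s')$ carry different symbols. It lies at or below a hole $h$ of $p$ and a hole $h'$ of $q$, so one of $h,h'$ is a prefix of the other. The subtrees of the first component at $h$ and $h'$ are $s$ and $t$. By the size assumption, $h$ is a prefix of $h'$. Hence $w=q|_h$ belongs to $M$, and $(s,s')=w(t,t')$. Lemma 3 gives $q=pw$.

An expression $w\zeta$ exists by induction on the size of the first component, and the claim makes it unique.

By induction on size, every element of $M$ is a product of irreducible elements. Suppose that $pp'=qq'$ with $p,q$ irreducible. Applying both sides to any pair, the claim gives $p=q$. Injectivity of $p$ and Lemma 3 then give $p'=q'$. So factorizations are unique. ∎

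We regard the elements of $M$ as words whose letters are the irreducible patterns, and write $\ell(w)$ for the length of $w$. Every hole of $w$ has depth at least $\ell(w)$.

**Lemma 5 (Rectangles).** Suppose a separately syntactic function on $A\times B$ agrees with a term $t(x,y)$ on $A'\times B'$, where $A'\subseteq A$ and $B'\subseteq B$ each have at least two elements. Then it agrees with $t$ on $A\times B$.

*Proof.* Lemma 3 extends the agreement first to $A'\times B$ and then to $A\times B$. ∎

## 4 Unfolding a spurious function

Throughout this section, $A$ and $B$ are infinite and $W:A\times B\to\mathsf{expr}$ is spurious. By Lemma 3 there are unique patterns $p_a$ and $q_b$, the *rows* and *columns* of $W$, with

$$W(a,b)=p_a(b)=q_b(a).$$

We construct a tree $T(x,y)$ from the root down. Each position $\rho$ of $T$ comes with cofinite sets $A_\rho\subseteq A$ and $B_\rho\subseteq B$, such that $\rho$ is a position of $p_a$ for $a\in A_\rho$ and of $q_b$ for $b\in B_\rho$. At the root these sets are $A$ and $B$.

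At position $\rho$, consider the function $W(a,b)|_\rho$ on $A_\rho\times B_\rho$. Its rows are $p_a|_\rho$ and its columns are $q_b|_\rho$. If it is the first or second projection, make $\rho$ a leaf labelled $x$ or $y$, respectively.

Otherwise at most one of its rows is $\bullet$, since two such rows would make it the second projection by Lemma 5. Similarly, at most one column is $\bullet$. *Discard* the corresponding $a$ and $b$, if they exist. Any remaining row and column have the same root symbol, namely that of their common value. So all of them have one root symbol, which becomes the label of $\rho$. The children of $\rho$ receive the sets that remain.

Let $A_N$ and $B_N$ consist of the elements discarded at no position of depth at most $N$. These sets are cofinite. The construction and Lemma 3 give the following property.

> **(U)** Let $a\in A_N$, and let $\rho$ be a position of $T$ of depth at most $N$. If its label is $x$, then $p_a|_\rho=a$. If it is $y$, then $p_a|_\rho=\bullet$. Otherwise $p_a$ has the same label as $T$ at $\rho$. The symmetric statement holds for $q_b$ with $b\in B_N$.

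If $T$ were finite, $W$ would agree with it on $A_N\times B_N$ for large $N$, and would be syntactic by Lemma 5. Hence $T$ is infinite.

**Lemma 6 (Shift).** There are $b,b'\in B$ with $\|b\|<\|b'\|$, and $s\in M\setminus\{\bullet\}$, such that for almost all $a\in A$ some pattern $p$ satisfies

$$p(b)=a,\qquad p(b')=s(a).$$

*Proof.* By König's lemma, $T$ has an infinite branch. Fix $b\in B$. Since $q_b$ is finite, $b$ is discarded at some position $\rho$ on this branch, so $q_b|_\rho=\bullet$. Choose another $b'\in B_\rho$ and put $s=q_{b'}|_\rho$, which is not $\bullet$. For $a\in A_\rho$, the pattern $p=p_a|_\rho$ satisfies both equations.

If $s$ had no hole, the equation $p(b')=s$ would allow only finitely many $p$, and hence only finitely many $a$. Thus $s\in M$. It follows that $\|p(b')\|>\|p(b)\|$, so $\|b'\|>\|b\|$. ∎

A sequence of trees *converges* to $\alpha$ if, for each depth, almost all its members agree with $\alpha$ down to that depth.

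**Lemma 7 (Limits).** Some sequence $(a_i)$ of distinct elements of $A$ converges to an infinite tree $\alpha$ whose finite subtrees have bounded size. Likewise, some sequence $(b_i)$ of distinct elements of $B$ converges to such a tree $\beta$.

*Proof.* By symmetry it suffices to treat $A$. Take $b,b',s$ from Lemma 6, and consider only those $a$ to which that lemma applies.

First, every symbol of $a$ occurs in $b$ or in $s$. Otherwise, let $\rho$ be a shallowest position of $a$ carrying another symbol. It is not inside one of the substituted copies of $b$ in $a=p(b)$. So the symbol occurs at $\rho$ in $p$, and hence in $p(b')=s(a)$. Therefore $\rho=\pi\rho'$ for a hole $\pi$ of $s$, and the symbol occurs at $\rho'$ in $a$. As $\pi$ is nonempty, this contradicts the choice of $\rho$.

We thus have infinitely many terms over a finite alphabet. König's lemma gives a sequence of distinct ones converging to an infinite tree $\alpha$. Let $p_i$ be the pattern that Lemma 6 provides for $a_i$.

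We show by induction on the depth of $\rho$ that a finite subtree $\alpha|_\rho$ has size at most $K=\max(\|b\|,\|s\|)$. For all large $i$ we have $a_i|_\rho=\alpha|_\rho$. If $\rho$ lies at or below a hole of $p_i$ for one such $i$, then $\alpha|_\rho$ is a subterm of $b$, and we are done.

Otherwise $(p_i|_\rho)(b)=\alpha|_\rho$ for all large $i$. Only finitely many patterns send $b$ to $\alpha|_\rho$, so one pattern $p$ equals $p_i|_\rho$ infinitely often. For these $i$ we have $s(a_i)|_\rho=p(b')$, and in the limit $s(\alpha)|_\rho=p(b')$. This tree is finite and at least as large as $p(b)=\alpha|_\rho$. Being finite, it is either a hole-free subterm of $s$ or equal to $\alpha|_{\rho'}$, where $\rho=\pi\rho'$ for a hole $\pi$ of $s$. In both cases its size is at most $K$, in the second by the induction hypothesis. ∎

**Lemma 8 (Finitely many variables).** For all $a\in A$ and $b\in B$,

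$$p_a(\beta)=T(a,\beta),\qquad q_b(\alpha)=T(\alpha,b).$$

Moreover, $x$ and $y$ occur only finitely often in $T$.

*Proof.* Fix $a$ and a depth $N$. For large $i$ we have $b_i\in B_N$. By (U), the term $p_a(b_i)=q_{b_i}(a)$ then agrees with $T(a,b_i)$ down to depth $N$. Passing to the limit gives the first equation.

Now choose $a\in A$ larger than every finite subtree of $\beta$, which is possible since the $a_i$ have unbounded size. Each occurrence of $x$ in $T$ marks an occurrence of $a$ in $p_a(\beta)$. Such an occurrence cannot lie inside a copy of $\beta$, so it is at one of the finitely many positions of $p_a$. The statements about $q_b$ and $y$ are symmetric. ∎

## 5 Characterizing spurious functions

By Lemma 8, the deep parts of $T$ do not depend on either argument. This supplies the second equation needed to apply Lemma 4.

**Theorem 9.** Let $A,B\subseteq\mathsf{expr}$ be infinite.

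1. There is a spurious function $A\times B\to\mathsf{expr}$ if and only if $A$ and $B$ are aligned.
2. Let $W$ be such a function. After exchanging its arguments if necessary, $(A,B)$ lies on a scale $(z,u,e)$, and there are a natural number $c$ and a proper term $t(x,y,v)$ such that
$$W(a,b)=t\bigl(a,\ b,\ r^{j+k-c}(z)\bigr)$$
at all but finitely many points of $A\times B$. Here $r=eu$, $a=ur^j(z)$ and $b=r^k(z)$.

*Proof.* Suppose first that $(A,B)$ lies on a scale. If $\oplus$ were given by a term $t$, Lemma 3 would give $t(a,\bullet)=ur^j$ for every $a\in A$. The holes on the left are at fixed positions. Those on the right have depth at least $j$, and $j$ is unbounded. So $\oplus$ is spurious.

Now let $W$ be spurious, and use the notation of Section 4. Fix $N$ greater than the depth of every variable in $T$. For a position $\rho$ of $T$ of depth $N$, the tree $T|_\rho$ has no variables. Lemma 8 therefore gives

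$$(p_a|_\rho)(\beta)=T|_\rho=(q_b|_\rho)(\alpha)\qquad(a\in A_N,\ b\in B_N).\tag{1}$$

If $T|_\rho$ is finite, then $p_a|_\rho$ has no hole, and $W(a,b)|_\rho=T|_\rho$. Call $\rho$ *active* if $T|_\rho$ is infinite. Since $T$ is infinite, there is an active position.

**Step 1: word equations.** Fix an active $\rho$, and write $P_a=p_a|_\rho$ and $Q_b=q_b|_\rho$ for $a\in A_N$ and $b\in B_N$. By (1), these patterns belong to $M$ and satisfy the equation of pairs

$$P_a(b,\beta)=Q_b(a,\alpha).$$

By Lemma 4, all these pairs $(a,\alpha)$ and $(b,\beta)$ come from one primitive pair $\zeta$. Writing $(a,\alpha)=g_a\zeta$ and $(b,\beta)=f_b\zeta$, we obtain

$$P_af_b=Q_bg_a\qquad(a\in A_N,\ b\in B_N).\tag{2}$$

The words $g_a$ are distinct from one another, as are the words $f_b$. None of them depends on $\rho$.

By (2), one of $f_b$ and $g_a$ is a suffix of the other. A word has only finitely many suffixes, so each $f_b$ is a suffix of almost all $g_a$, and each $g_a$ is a suffix of almost all $f_b$. Consequently, all these words are suffixes of a single left-infinite word $L$.

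Fix $a\in A_N$ and write $L=L_ag_a$. For almost all $b$ we have $f_b=hg_a$, where $h$ is a suffix of $L_a$, and then $Q_b=P_ah$ by (2). The length of $h$ exceeds any given bound for almost all $b$. Thus

> (∗) every finite suffix of $L_a$ is a suffix of almost all $Q_b$.

It follows that $L_a$ is independent of $a$, and we call it $L_A$. Symmetrically we obtain $L_B$, so that for $a\in A_N$ and $b\in B_N$,

$$L_Ag_a=L=L_Bf_b.\tag{3}$$

**Step 2: the discarded elements.** We extend (3) to all of $A$ and $B$. Let $a\in A$ be arbitrary. Take $b\in B_N$ with $\ell(f_b)\ge N$, and write $f_b=f'f''$ with $\ell(f')=N$. By Lemma 8,

$$\bigl(W(a,b),\ T(a,\beta)\bigr)=p_af'f''\zeta.$$

All holes of $p_af'$ have depth at least $N$, so $\rho$ is a position of this pattern. Put $P=(p_af')|_\rho$. Taking subtrees at $\rho$, and using $W(a,b)=q_b(a)$ and $T|_\rho=Q_b(\alpha)$, gives

$$Q_b(a,\alpha)=Pf''\zeta.$$

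The two components on the left differ, so $P\in M$. By Lemma 4 there is a word $g_a$, independent of $b$, with $(a,\alpha)=g_a\zeta$ and

$$Q_bg_a=Pf''.$$

Fix a length $m$. For almost all $b$, the last $m$ letters on the left are those of $L_Ag_a$, by (∗), and the last $m$ letters on the right are those of $L$. Hence $L_Ag_a=L$. The argument for $B$ is symmetric.

**Step 3: the scale.** Choose a shortest word among all the $f_b$ and $g_a$. After exchanging the arguments if necessary, it is $f_z$ for some $z\in B$. It is a suffix of all the others, so we may write $f_b=\bar f_bf_z$ and $g_a=\bar g_af_z$. Then

$$b=\bar f_b(z),\qquad a=\bar g_a(z),\qquad L_B\bar f_b=L_B,\qquad L_A\bar g_a=L_B.$$

Let $r$ be a shortest nonempty word with $L_Br=L_B$. One exists because $\bar f_b$ is nonempty for $b\ne z$. Let $u$ be a shortest word with $L_Au=L_B$.

If $L'w=L_B$ for a left-infinite word $L'$ and $\ell(w)\ge\ell(r)$, then $w=w'r$ with $L'w'=L_B$. This has two consequences. First, every solution of $L_Bw=L_B$ is a power of $r$, so $\bar f_b=r^k$ for some $k$. Second, $\ell(u)<\ell(r)$. Since $u$ and $r$ are both suffixes of $L_B$, we have $r=eu$ with $e$ nonempty.

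Cancelling $u$ in $L_Au=L_Beu$ gives $L_A=L_Be$. Hence $L_Be\bar g_a=L_B$, so $e\bar g_a=r^{j+1}$ for some $j\ge0$. Thus $\bar g_a=ur^j$.

The patterns $u$ and $e$ are proper, because they have instances in $A$ and in $B$, respectively. So $(A,B)$ lies on the scale $(z,u,e)$, which completes part 1.

**Step 4: the formula.** Fix $b^*\in B_N$, say $b^*=r^c(z)$, and put $A'=\{a\in A_N:j\ge c\}$. At each active position $\rho$, cancelling $f_z$ in (2) gives $P_ar^c=Q_{b^*}ur^j$. For $a\in A'$ it follows that $P_a=Q_{b^*}ur^{j-c}$, and so

$$W(a,b)|_\rho=(q_{b^*}|_\rho)\,u\bigl(r^{j+k-c}(z)\bigr).$$

Form the finite term $t$ from $T$ by replacing the subtree at each active $\rho$ with $(q_{b^*}|_\rho)\,u(v)$. By (U) and (1), the formula in part 2 holds on $A'\times B$. In particular, $t$ has a proper instance and is therefore proper.

Finally, fix $b$ with $k>c$. Then $r^{j+k-c}(z)=r^{k-c-1}e(a)$, so both sides of the formula are syntactic functions of $a\in A$. They agree on the infinite set $A'$, and hence on $A$ by Lemma 3. The only possible exceptions have $a\notin A'$ and $k\le c$, and there are finitely many of these. ∎

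On a scale, each term of the sequence $z,u(z),eu(z),\dots$ is a subterm of the next. This gives a condition that is easy to check.

**Corollary 10.** Let $A,B\subseteq\mathsf{expr}$ be infinite. If $A\cup B$ contains two terms neither of which is a subterm of the other, then every separately syntactic function $A\times B\to\mathsf{expr}$ is syntactic.

Two distinct terms of equal size suffice. The corollary therefore covers $\mathsf{expr}$ itself, as well as variable-free categories such as the closed $\lambda$-terms and the simple types over one base type.

Theorem 9 does not hold without a cardinality assumption on both sets.

**Example 11.** Let $b_0=\mathsf{VAR}\ 0$, $b_1=b_0\,@\,b_0$ and $m_i=b_i\,@\,\bullet$. Put

$$B=\{b_0,b_1\},\qquad A=\{m_1^im_0^j(b_0):i\ge0,\ j\ge1\},$$

and define $W(a,b_0)=a$ and $W(a,b_1)=m_1(a)$. The columns are $\bullet$ and $m_1$. The row at $a=m_1^im_0^j(b_0)$ is $m_1^i(\bullet\,@\,m_0^{j-1})$.

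A term $t$ representing $W$ would satisfy $t(\bullet,b_0)=\bullet$, which forces $t=x$. Since $W$ is not a projection, it is spurious. But $A$ contains the distinct terms $m_1m_0(b_0)$ and $m_0^3(b_0)$, both of size 7, so $A$ and $B$ are not aligned.

## 6 Consequences for "abstr" and "LAM"

Deeper nesting of binders calls for functions of more arguments. These introduce no new obstruction.

**Theorem 12.** Let $n\ge2$, and let $A_1,\dots,A_n\subseteq\mathsf{expr}$ be infinite. Every separately syntactic function $A_1\times\dots\times A_n\to\mathsf{expr}$ is syntactic if and only if no $A_i$ and $A_j$ with $i\ne j$ are aligned.

*Proof.* If two of the sets are aligned, applying $\oplus$ to those two arguments gives a spurious function.

Otherwise, Theorem 9 shows that all two-argument slices of a separately syntactic function are syntactic. We prove that any term-valued function $V$ with this property is syntactic, by induction on the size of its value at a fixed point.

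Suppose that some one-argument slice, in argument $i$, is the identity. Let another argument $j$ vary as well, and let $t(x,y)$ represent the resulting slice. By Lemma 3, $t(\bullet,a_j)=\bullet$ for the original value $a_j$, so $t=x$. Thus the slice in argument $i$ remains the identity when argument $j$ changes. Changing the arguments one at a time shows that $V$ is the $i$th projection.

If no one-argument slice is the identity, the root symbol of $V$ is constant along each such slice, and hence everywhere. No two-argument slice is represented by a variable, so each representing term has this root symbol. The functions giving the immediate subterms of $V$ therefore have syntactic two-argument slices. They are syntactic by induction, and so is $V$. ∎

We next relativize the binder. Let $B\subseteq\mathsf{expr}$ be infinite, and write $\mathsf{abstr}_B\,F$ when $F:B\to\mathsf{expr}$ is syntactic. By Lemma 3, such an $F$ is given by a unique pattern $p$. Define $\mathsf{LAM}_B\,F$ to be Hybrid's `LAM` applied to the function given by $p$, and let it be $\mathsf{ERR}$ when $F$ is not syntactic. By [10, Sect. 5], the former value is $\mathsf{ABS}(p^\circ)$, where $p^\circ$ replaces each hole lying below $i$ binders with $\mathsf{BND}\ i$.

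This operator inherits the one-premise injectivity of `LAM` [10, Sect. 6]. The introduction direction of `abstr_LAM` is not always inherited.

**Corollary 13.** Let $A,B\subseteq\mathsf{expr}$ be infinite. The rule

$$\frac{\forall a\in A.\ \mathsf{abstr}_B(\lambda y.\,W(a,y))\qquad \forall b\in B.\ \mathsf{abstr}_A(\lambda x.\,W(x,b))}{\mathsf{abstr}_A\bigl(\lambda x.\ \mathsf{LAM}_B(\lambda y.\,W(x,y))\bigr)}$$

is valid for all $W:A\times B\to\mathsf{expr}$ if and only if $A$ and $B$ are not aligned.

*Proof.* If the sets are not aligned, the premises imply by Theorem 9 that $W$ is given by a term $t(x,y)$. Replacing each $y$ by the appropriate index and prefixing $\mathsf{ABS}$ gives the term in $x$ required by the conclusion.

Suppose that $(A,B)$ lies on a scale, and take $W=\oplus$. The row at $a=ur^j(z)$ is $ur^j$. Thus $\mathsf{LAM}_B(\lambda y.\,W(a,y))$ contains an index, bound by its root, at depth greater than $j$.

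If the conclusion held, this term would equal $g(a)$ for a fixed pattern $g$. For $j\ge1$ we have $g(a)=gue(a')$, where $a'=ur^{j-1}(z)$ is proper and $gue\ne\bullet$. Every index bound by the root must then lie in the fixed pattern $gue$. This is impossible, because $j$ is unbounded.

If instead $(B,A)$ lies on a scale, take $W(a,b)=b\oplus a$. The row at $a=r^k(z)$ is $(ue)^k$, and the same argument applies with $gr$ in place of $gue$. ∎

When the two variables belong to the same category, the slice lemma can be repaired by one more one-argument test. Here the set need not be infinite.

**Theorem 14.** Let $A\subseteq\mathsf{expr}$ have at least three elements. A function $W:A\times A\to\mathsf{expr}$ is syntactic if and only if it is separately syntactic and $a\mapsto W(a,a)$ is syntactic. This equivalence fails for every two-element set $A$.

*Proof.* Necessity is clear. For sufficiency, let $p_a$ and $q_b$ be the rows and columns, and let the pattern $d$ give the diagonal.

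We work in the ring of integer linear combinations of positions, multiplied by concatenation. This is a free associative algebra, so it has no zero divisors. Let $[s]_\gamma$ be the sum of the positions at which the term $s$ carries the symbol $\gamma$, and let $H(p)$ be the sum of the holes of $p$. Then

$$[p(s)]_\gamma-[p(s')]_\gamma=H(p)\bigl([s]_\gamma-[s']_\gamma\bigr).$$

Given $a\ne b$ in $A$, choose $\gamma$ with $\delta=[a]_\gamma-[b]_\gamma\ne0$. Compare $W(a,a)$ with $W(b,b)$, once directly and once by way of $W(a,b)$. This gives $H(d)\delta=H(p_a)\delta+H(q_b)\delta$, and hence

$$H(p_a)+H(q_b)=H(d)\qquad(a\ne b).$$

Any two elements of $A$ both differ from some third element. Therefore all rows have the same set $Y$ of holes, and all columns have the same set $X$ of holes.

A position of $Y$ cannot be a prefix of a position of $X$, since one fixed subterm of $b$ would then equal every $a$. The reverse is excluded in the same way. We may thus form a term $t$ from $W(a,b)$ by putting $x$ at $X$ and $y$ at $Y$. Changing $b$ alters only the subtrees at $Y$, and changing $a$ alters only those at $X$. So $t$ is independent of $a$ and $b$, and it represents $W$.

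For $A=\{a_0,a_1\}$, let $W$ take the value $a_1$ at $(a_1,a_1)$ and $a_0$ elsewhere. Each slice, and the diagonal, is constant or the identity. A representing term would satisfy $t(\bullet,a_1)=\bullet$, so $t=x$. But $W(a_1,a_0)=a_0$. ∎

## 7 Conclusion

Theorem 9 gives the exact extent to which the slice lemma of Martin and Felty [10] can be relativized to infinite sets of terms. Their lemma is the case $A=B=\mathsf{expr}$, and Hybrid as implemented is unaffected by our counterexamples. An interface that binds variables over closed categories must, however, treat numerals specially. Martin's thesis [9] studies functions of higher arity on $\mathsf{expr}$, and Capretta and Felty [4] develop a many-sorted version of Hybrid in Coq. We know of no earlier classification of the domains on which slicing is sound.

The closest result outside Hybrid is due to Arnold, Cégielski and Guessarian [2]. They show that every congruence-preserving function on their algebra of binary trees is a polynomial. Congruence preservation can be checked one argument at a time, so this yields a slice lemma for that whole algebra, whereas our domains are arbitrary infinite subsets. Related questions have been studied for real polynomials [5], for polynomials on Abelian groups [7], and for representable functions in $\lambda$-algebras [3].

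Our method also has precedents. The cancellation and factorization laws are Engelfriet's [6], and Schulze Frielinghaus, Petter and Seidl [11] use unique factorization of patterns to reduce tree equations to word equations. Step 3 of Theorem 9 is a periodicity argument of the classical Lyndon–Schützenberger kind [8]. The equations $p_a(b)=q_b(a)$ do not allow this reduction directly, because a finite tree can be an instance of a pattern in several incompatible ways. The limit points of Section 4 remove that ambiguity.

We have not classified the spurious functions when one of the two sets is finite. Example 11 shows that alignment is not the right criterion when a set has two elements. We leave open whether part 1 of Theorem 9 holds as soon as both sets have at least three.

## References

[1] S. Ambler, R. Crole and A. Momigliano. Combining higher order abstract syntax with tactical theorem proving and (co)induction. *TPHOLs 2002*, LNCS 2410, Springer, 2002.

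[2] A. Arnold, P. Cégielski and I. Guessarian. Affine completeness of some free binary algebras. *Fundamenta Informaticae* 186 (2022), 27–44.

[3] H. Barendregt, J. Bergstra, J. W. Klop and H. Volken. Representability in lambda algebras. *Indagationes Mathematicae* 38 (1976), 377–387.

[4] V. Capretta and A. Felty. Higher-order abstract syntax in type theory. *Logic Colloquium 2006*, Cambridge University Press, 2009.

[5] F. W. Carroll. A polynomial in each variable separately is a polynomial. *American Mathematical Monthly* 68 (1961), 42.

[6] J. Engelfriet. Some open questions and recent results on tree transducers and tree languages. *Formal Language Theory: Perspectives and Open Problems*, Academic Press, 1980.

[7] G. Kiss and M. Laczkovich. Separately polynomial functions. arXiv:2101.03094, 2021.

[8] R. C. Lyndon and M.-P. Schützenberger. The equation $a^M=b^Nc^P$ in a free group. *Michigan Mathematical Journal* 9 (1962), 289–298.

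[9] A. J. Martin. *Reasoning Using Higher-Order Abstract Syntax in a Higher-Order Logic Proof Environment: Improvements to Hybrid and a Case Study*. Ph.D. thesis, University of Ottawa, 2010.

[10] A. J. Martin and A. P. Felty. An improved implementation and abstract interface for Hybrid. *LFMTP 2011*, EPTCS 71 (2011), 76–90.

[11] S. Schulze Frielinghaus, M. Petter and H. Seidl. Inter-procedural two-variable Herbrand equalities. *Logical Methods in Computer Science*, 2017. arXiv:1410.4416.
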